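# Active orthogonalization with two-level runs

Claude

*Autonomous unpublished manuscript*

**Abstract** A regression matrix $X$ can be made orthogonal by adding rows, and the common squared length of the completed columns can be as small as the largest eigenvalue $\gamma_1$ of $X'X$. The added rows are real vectors, which an experimenter with two-level factors cannot run. We show that nearly the same is possible with actual runs. Every $\pm1$ design with $p$ factors is contained in an exactly orthogonal $\pm1$ design with $N$ runs, for every multiple of four $N\geqslant1.6\gamma_1+Cp\log p$. The added runs can be found in randomized polynomial time. When $\gamma_1/(p\log p)\to\infty$, the smallest $N$ is asymptotically equal to the value given by approximate design theory, and this growth condition cannot be weakened. These results follow from an existence theorem for designs with a prescribed information matrix. With $m\geqslant Cp\log p$ runs, every matrix within spectral distance $m/2$ of $mI_p$ that has the right diagonal and satisfies the necessary congruences is the information matrix of a two-level design. The order $p\log p$ is optimal. The main tool is a randomized Cholesky factorization whose nonzero entries are signs.

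KEY WORDS: Approximate design; Design of experiments; Follow-up runs; Gram–Schmidt walk; Orthogonal array; Partial Hadamard matrix.

## 1. INTRODUCTION

Suppose that an experiment has been run under the linear model
$$y=X\beta+\varepsilon,$$
where $X$ is an $n\times p$ *two-level design*, that is, a matrix with entries $\pm1$, and $p\geqslant2$. Let $\gamma_1\geqslant\cdots\geqslant\gamma_p$ be the eigenvalues of $X'X$. We look for additional rows $\Delta$ such that
$$X_{\mathrm c}=\begin{pmatrix}X\\ \Delta\end{pmatrix},\qquad X_{\mathrm c}'X_{\mathrm c}=NI_p. \tag{1}$$
The procedure of Healy and Westmacott (1956) assumes that such a completion is given. Xiong, Dai, and Qian (2011) introduced *active orthogonalization*, which constructs a real matrix $\Delta$ for any $N\geqslant\gamma_1$, and based their OEM algorithm on it. The condition $N\geqslant\gamma_1$ is also necessary.

Real rows are enough when their responses are only imputed. To orthogonalize the experiment itself, $\Delta$ must be a two-level design. Then $N$ is the total number of runs, and $X_{\mathrm c}$ estimates every coefficient with the smallest variance possible in $N$ runs. Let $N(X)$ be the smallest $N$ for which (1) has a two-level solution. Multiplying each row of $X$ entrywise by all rows of a normalized Hadamard design gives
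$$\max\{n,p\}\leqslant\gamma_1\leqslant N(X)<2np .$$
For a typical design with $n\geqslant p$, the two bounds on $N(X)$ differ by a factor of order $p$.

Choosing follow-up runs to remove correlations goes back to Dykstra (1966) and Gaylor and Merrill (1968). The difficulty is that (1) imposes $p(p-1)/2$ exact quadratic equations on signs. Rounding methods for optimal designs need only $O(p)$ runs, but they approximate the information matrix (Allen-Zhu, Li, Singh, and Wang 2021). Methods that repair an almost pairwise independent distribution are exact, but they use real weights (O'Donnell and Zhao 2018). Bounds for nested orthogonal arrays concern an $X$ that is already orthogonal (Mukerjee, Qian, and Wu 2008; Niu, Chen, Tian, and Lei 2026). Prescribing $\Delta'\Delta$ is equivalent to embedding a metric isometrically in a hypercube, which is NP-hard in general (Deza and Laurent 1997).

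The closest exact results use Fourier analysis. De Launey and Levin (2010) and Kuperberg, Lovett, and Peled (2017) obtained local limit theorems when the run size is a large power of $p$. Davis (2026) counted orthogonal two-level designs with run size of order $p^3$. We know of no earlier result that realizes general information matrices with a nearly linear number of runs.

We prove three results.

1. *The eigenvalue bound is nearly attained.* For every two-level design,
$$\gamma_1\leqslant N(X)\leqslant1.6\gamma_1+Cp\log p,$$
and the construction takes polynomial time.
2. *Approximate design theory is asymptotically exact.* Let $N^*(X)$ be the optimal value when the added runs may have arbitrary nonnegative weights. Then $N(X)/N^*(X)\to1$ whenever $\gamma_1/(p\log p)\to\infty$. This can fail when $\gamma_1$ is of order $p\log p$.
3. *Prescribed information matrices have a threshold at order $p\log p$ runs.* Above it, congruences modulo four are the only obstruction for well-conditioned matrices. Below it, almost none of them can be realized.

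The article is organized as follows. Section 2 treats approximate designs. Section 3 presents the factorization algorithm. Section 4 uses it to construct designs with a given information matrix. Section 5 applies these results to active orthogonalization, and Section 6 discusses what remains open.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Running times count arithmetic operations and random draws.

## 2. ORTHOGONALIZATION BY APPROXIMATE DESIGNS

**Definition 1.** A matrix $M$ is a *moment matrix* if $M=\mu\,\mathrm E(ss')$ for some $\mu\geqslant0$ and some random vector $s\in\{\pm1\}^p$. For a two-level design $X$, let $N^*(X)$ be the smallest $d$ such that $dI_p-X'X$ is a moment matrix.

Moment matrices form a closed convex cone that contains $I_p$. They are positive semidefinite, so $\gamma_1\leqslant N^*(X)\leqslant N(X)$. The next lemma uses Krivine's (1979) device of inverting the arcsine law.

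**Lemma 1.** (i) If $Q$ is symmetric with zero diagonal and $\mu\geqslant1.8\|Q\|$, then $\mu I_p+Q$ is a moment matrix.

(ii) For every two-level design, $N^*(X)\leqslant\pi\gamma_1/2$.

In both cases $s$ can be taken as the sign vector of an explicit normal vector.

*Proof.* We may assume $Q\neq0$. Let $\Sigma=I_p+\sin[\pi Q/(2\mu)]$, with the sine applied entrywise. Suppose that $|q_{ij}|\leqslant\mu$ and that $\Sigma$ is positive semidefinite. The sign vector $s$ of an $N(0,\Sigma)$ vector then satisfies
$$\mathrm E(s_is_j)=(2/\pi)\arcsin\Sigma_{ij}=q_{ij}/\mu\quad\text{for } i\neq j,$$
so $\mu I_p+Q$ is a moment matrix.

For (i), the $k$th entrywise power of $Q$ has norm at most $\|Q\|^k$. Hence $\|\Sigma-I_p\|\leqslant\sinh(\pi/3.6)<1$.

For (ii), take $Q=nI_p-X'X$, $\mu=\pi\gamma_1/2-n$, and $g=\gamma_1/n-1>0$. The $2\times2$ principal submatrices of $X'X$ show that $|q_{ij}|\leqslant\gamma_1-n\leqslant\mu$. The smallest eigenvalue of $Q/n$ is $-g$. For $k\geqslant2$,
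$$\sum_j|q_{ij}/n|^k\leqslant\sum_j(q_{ij}/n)^2=\{(X'X)^2\}_{ii}/n^2-1\leqslant g,$$
so the $k$th entrywise power of $Q/n$ has norm at most $g$. Thus $\Sigma\succeq(1-g\sinh z)I_p$, where $z=\pi n/(2\mu)\leqslant1/(g+1/3)$. Comparing power series gives $\sinh z\leqslant z/(1-z/3)$ for $0\leqslant z<3$. Therefore $g\sinh z\leqslant1$. $\square$

## 3. A CHOLESKY FACTORIZATION WITH SIGNS

Sampling from an approximate design gives the desired information matrix up to a random error. This section constructs the rows that will cancel that error exactly.

Let $R$ be a positive even integer. Divide $2pR$ rows into consecutive blocks $B_{1-p},\ldots,B_p$ of size $R$, so that $n_j=(p+j)R$ is the last row of $B_j$. A *staircase matrix* has $2pR$ rows, and its $j$th column has entries $\pm1$ in rows $1,\ldots,n_j$ and zeros below.

Given a positive definite $p\times p$ matrix $F$ with diagonal $n_1,\ldots,n_p$, we seek a staircase matrix $A$ with $A'A=F$. Let $A_j$ consist of the first $j$ columns of $A$, let $F_j$ be the leading $j\times j$ submatrix of $F$, and let $f_j=(f_{1j},\ldots,f_{j-1,j})'$. For $j=1,\ldots,p$, the algorithm builds column $j$ in three steps.

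1. Compute $z_j=A_{j-1}F_{j-1}^{-1}f_j$, with $z_1=0$, and set $x=z_j$. Declare failure if an entry of $z_j$ exceeds $1/2$ in absolute value.
2. Call a row $r\leqslant n_j$ *free* if $|x_r|<1$. If no row is free, take $x$ as column $j$. Otherwise call the first free row the *pivot*. Let $u$ be the shortest vector that is supported on the free rows, equals one at the pivot, and satisfies $A_{j-1}'u=0$. Declare failure if there is no such vector.
3. Let $[-\tau_-,\tau_+]$ be the set of $\tau$ for which $x+\tau u$ has all entries in $[-1,1]$. Choose $\tau\in\{-\tau_-,\tau_+\}$ at random with mean zero, replace $x$ by $x+\tau u$, and return to step 2.

The equation $A_{j-1}'x=f_j$ holds throughout. Each move fixes at least one more entry at $\pm1$, so the running time is polynomial in $p$ and $R$.

Steps 2 and 3 form a flight phase of the cube method (Deville and Tillé 2004), with directions chosen as in the Gram–Schmidt walk (Bansal, Dadush, Garg, and Lovett 2019). For a general matrix, such a walk must give up its constraints when about $j$ free rows remain. The staircase shape avoids this by closing the constraints one at a time.

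The shape also explains the factor $\log p$. Rounding a row of $B_t$ disturbs the inner product with column $i>t$ by a bounded amount, and $(i-t)R$ later rows are available to absorb the disturbance. The necessary correction therefore has squared length of order
$$\sum_{i>t}\frac1{(i-t)R}=O\!\left(\frac{\log p}{R}\right).$$

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Let $R\geqslant C_0\log(pR)$. Let $F$ be a symmetric matrix of even integers with diagonal $n_1,\ldots,n_p$ such that
$$\|F-\mathrm{diag}(F)\|\leqslant\frac{pR}2,\qquad \max_j\|f_j\|\leqslant\frac{pR}{20\sqrt{\log(pR)}}. \tag{2}$$
Then, with probability at least $3/4$, the algorithm returns a staircase matrix $A$ with $A'A=F$.

Theorem 1 is proved in the Appendix.

## 4. EXACT DESIGNS WITH A GIVEN INFORMATION MATRIX

**Definition 2.** A symmetric integer matrix $G$ is *admissible of size $m$* if its diagonal entries equal $m$ and
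$$m+g_{ij}+g_{jk}+g_{ik}\equiv0\pmod4$$
for all $i,j,k$, not necessarily distinct.

For signs $a,b,c$, the number $1+ab+bc+ac$ is $0$ or $4$. Hence $\Delta'\Delta$ is admissible of size $m$ for every two-level design $\Delta$ with $m$ runs. Differences of admissible matrices are admissible.

**Theorem 2.** There is an absolute constant $C_1$ with the following property. Let $G$ be admissible of size $m\geqslant1$. Suppose that $G-hI_p$ is a moment matrix, where
$$h\geqslant C_1\{\|G\|\,p\log(mp)\}^{1/2}. \tag{3}$$
Then $G=\Delta'\Delta$ for some $m\times p$ two-level design $\Delta$. Given a sampler for the sign vector that represents $G-hI_p$, such a design can be found with probability at least $1/2$ in time polynomial in $m$ and $p$.

*Proof.* Write $G-hI_p=\mu\,\mathrm E(ss')$, so that $m=\mu+h$. Put $\nu=\|G\|$ and $L=\log(mp)$. Since $\nu\geqslant h$, (3) gives $h\geqslant C_1^2pL$. Let $R$ be the largest even integer with $4pR\leqslant h-4$. For large $C_1$, we have $pR\geqslant h/8$ and $R\geqslant C_0\log(pR)$. The design consists of three groups of rows.

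The first group $\Delta_0$ has $m-4pR-4$ independent rows. Of these, $\lfloor\mu\rfloor$ are copies of $s'$, and the rest are uniform on $\{\pm1\}^p$.

The second group has four rows and corrects the congruence class. The matrix $\tilde G=G-\Delta_0'\Delta_0$ is admissible of size $4pR+4$. Its entries are therefore even, and $\tilde g_{ij}\equiv\tilde g_{1i}+\tilde g_{1j}\pmod4$. Let $b_j=(-1)^{\tilde g_{1j}/2}$. Then $b_ib_j\equiv1+\tilde g_{ij}\pmod4$. Take the row $b'$ and three rows of ones. The remaining target
$$G_1=\tilde G-bb'-3\,\mathbf 1\mathbf 1'$$
has diagonal $4pR$, and all its entries are multiples of four.

For the third group, let $H$ be a $2pR\times p$ matrix with independent uniform signs in the positions $(r,j)$ with $r>n_j$, and zeros elsewhere. Put $F=G_1/2-H'H$. Its diagonal is $n_1,\ldots,n_p$, and its entries are even because $R$ is even. If $A$ is a staircase matrix with $A'A=F$, then $H+A$ and $H-A$ are two-level designs, and
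$$(H+A)'(H+A)+(H-A)'(H-A)=G_1 .$$
These $4pR$ rows complete $\Delta$. By Theorem 1, it remains to show that (2) holds with probability at least $3/4$.

Let $w_r'$ run over the rows of $\Delta_0$ and $\sqrt2H$. These rows are independent, $\|w_r\|^2\leqslant2p$, and $\sum_r\mathrm E(w_rw_r')\preceq G$. Define
$$K=\sum_r\{w_rw_r'-\mathrm E(w_rw_r')\}.$$
Each entry of $2\{F-\mathrm{diag}(F)\}+K$ is at most $5$ in absolute value.

We use two inequalities for a sum of independent centered terms, each of norm at most $a$.

* For symmetric $p\times p$ matrices whose second moments sum to at most $vI_p$, the norm of the sum exceeds $\sqrt{2vy}+ay$ with probability at most $2pe^{-y}$ (Tropp 2012).
* For vectors whose covariances sum to at most $vI_p$, the norm $Z$ of the sum exceeds $2\mathrm EZ+\sqrt{2vy}+2ay$ with probability at most $e^{-y}$ (Bousquet 2002).

Apply the first to $K$ with $a=2p$ and $v=2p\nu$. Apply the second to each column of $K$ with $a=4\sqrt p$, $v=2\nu$, and $\mathrm EZ\leqslant\sqrt{2p\nu}$. Take $y=\log(12p)$ and recall that $\nu\geqslant pL$. With probability at least $3/4$,
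$$\|F-\mathrm{diag}(F)\|\leqslant C\sqrt{\nu pL}\leqslant\frac{Ch}{C_1},\qquad \max_j\|f_j\|\leqslant C\sqrt{\nu p}\leqslant\frac{Ch}{C_1\sqrt L}.$$
Since $h\leqslant8pR$ and $\log(pR)\leqslant L$, these bounds imply (2) when $C_1$ is large. $\square$

The next result identifies the run size at which admissibility becomes sufficient.

**Theorem 3.** Let $\mathcal G(m,p)$ be the set of admissible $p\times p$ matrices of size $m$ with $\|G-mI_p\|\leqslant m/2$.

(i) There is an absolute constant $C_2$ such that, for $m\geqslant C_2p\log p$, every member of $\mathcal G(m,p)$ is the information matrix of a two-level design. The design can be found in randomized polynomial time.

(ii) Fix $\eta>0$. If $m$ is a multiple of four and $p\leqslant m\leqslant(1/4-\eta)p\log_2p$, the proportion of such information matrices in $\mathcal G(m,p)$ tends to zero as $p\to\infty$.

*Proof.* By Lemma 1(i), $G-(m/10)I_p$ is a moment matrix. Since $\|G\|\leqslant3m/2$, (3) holds with $h=m/10$ as soon as $m\geqslant Cp\log(mp)$. This follows from $m\geqslant C_2p\log p$ for large $C_2$, which proves (i).

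For (ii), let $\mathcal Q$ be the set of symmetric matrices $Q$ with zero diagonal, entries divisible by four, and $\|Q\|\leqslant p/2$. Draw the entries of $Q/4$ above the diagonal independently and uniformly from the integers in $[-c\sqrt p,c\sqrt p]$. A symmetric matrix with independent centered entries bounded by $a$ has norm at most $Ca\sqrt p$ with probability at least $1/2$ (Vershynin 2018, Section 4.4). For small $c$, at least half of these matrices therefore lie in $\mathcal Q$. Hence
$$\log_2|\mathcal Q|\geqslant\{1/4-o(1)\}p^2\log_2p. \tag{4}$$
All the matrices $mI_p+Q$ belong to $\mathcal G(m,p)$, while there are only $2^{mp}$ designs. $\square$

## 5. ACTIVE ORTHOGONALIZATION WITH TWO-LEVEL RUNS

We now return to (1).

**Theorem 4.** Let $X$ be any $n\times p$ two-level design, and let $N$ be a positive multiple of four with
$$N-N^*(X)\geqslant C_1\{Np\log(Np)\}^{1/2}. \tag{5}$$
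Then $X$ is contained in an orthogonal two-level design with $N$ runs. In particular:

(i) For each $\eta>0$, there is a constant $C_\eta$ depending only on $\eta$ such that
$$\gamma_1\leqslant N^*(X)\leqslant N(X)\leqslant(1+\eta)N^*(X)+C_\eta\,p\log p .$$

(ii) For every multiple of four $N\geqslant1.6\gamma_1+Cp\log p$, a completion with $N$ runs exists and can be found in randomized time polynomial in $N$.

*Proof.* The matrix $G=NI_p-X'X$ is admissible of size $N-n$, and $\|G\|\leqslant N$. With $h=N-N^*(X)$, the matrix $G-hI_p$ is a moment matrix. Theorem 2 gives the first assertion.

If $N\geqslant(1+\eta)N^*(X)$, then $h\geqslant\eta N/(1+\eta)$. So (5) holds once $N/(p\log p)$ exceeds a constant depending on $\eta$. This proves (i).

For (ii), apply Theorem 2 with $h=N-\pi\gamma_1/2\geqslant(1-\pi/3.2)N$ and the sampler from Lemma 1(ii). $\square$

**Remark 1.** To include an intercept, append a column of ones to $X$, complete the design, and multiply each added row by its entry in that column. The other columns are then balanced as well as orthogonal, so they form an orthogonal array of strength two. Folding this array over gives strength three.

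**Remark 2.** With the rows from Theorem 4, OEM for ordinary least squares is the Healy–Westmacott procedure for an actual orthogonal experiment. By the rate formula of Xiong, Dai, and Qian (2011), it converges at rate $1-\gamma_p/N$, compared with $1-\gamma_p/\gamma_1$ for the best real completion in (1).

When $X$ is already nearly orthogonal, the number of added runs matters more than the total. The next theorem bounds this number and shows that the term $p\log p$ is necessary.

**Theorem 5.** (i) For every two-level design,
$$\gamma_1-n\leqslant N(X)-n\leqslant2\|X'X-nI_p\|+Cp\log p .$$

(ii) Fix $\eta>0$. For all large $p$ and every multiple of four $n\geqslant C_2p\log p$, there is an $n\times p$ two-level design with
$$\|X'X-nI_p\|\leqslant p/2,\qquad N^*(X)\leqslant n+p,\qquad N(X)\geqslant n+(1/4-\eta)p\log_2p .$$

*Proof.* For (i), let $m$ be the smallest integer that is at least $2\|X'X-nI_p\|+C_2p\log p$ and makes $n+m$ a multiple of four. Apply Theorem 3(i) to $(n+m)I_p-X'X$.

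For (ii), Theorem 3(i) gives a design $X_Q$ with $X_Q'X_Q=nI_p+Q$ for each $Q\in\mathcal Q$. By Lemma 1(i), $N^*(X_Q)\leqslant n+p$. If $\Delta$ completes $X_Q$, the off-diagonal part of $\Delta'\Delta$ is $-Q$. Different matrices $Q$ therefore need different designs $\Delta$. There are fewer than $2^{mp+1}$ designs with at most $m$ runs, and the result follows from (4). $\square$

Taking $n$ of order $p\log p$ in (ii) keeps $N(X)/N^*(X)$ bounded away from one. Thus the condition $\gamma_1/(p\log p)\to\infty$ for their asymptotic equality is sharp.

**Example 1.** Let $X$ have independent uniform signs, with $n\geqslant p\log^2p$ and $p\to\infty$. Put $Q=X'X-nI_p$. With probability tending to one, $\|Q\|\leqslant C\sqrt{np}$ (Vershynin 2018, Theorem 4.6.1). The entries of $Q$ above the diagonal are pairwise independent, so Chebyshev's inequality also gives $\mathrm{tr}(Q^2)\geqslant np^2/2$. Since $\mathrm{tr}(Q)=0$, we have $\mathrm{tr}(Q^2)\leqslant p(\gamma_1-n)(n-\gamma_p)$. Hence $\gamma_1-n\geqslant c\sqrt{np}$, and Theorem 5(i) yields
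$$c\sqrt{np}\leqslant N(X)-n\leqslant C\sqrt{np}.$$
A tall, completely randomized experiment can therefore be made exactly orthogonal by adding a vanishing fraction of runs.

## 6. DISCUSSION

The condition $N\geqslant\gamma_1$ for orthogonalization by real rows also governs orthogonalization by two-level runs, up to a factor $1.6$ and an additive term of order $p\log p$. The constant factor comes from the approximate design problem. The additive term reflects the number of bits needed to specify an information matrix exactly, and a polynomial-time algorithm attains its order.

Several questions remain open. We do not know the best constant in Lemma 1(ii). The designs in Theorem 5(ii) have at least order $p\log p$ runs, so they do not decide whether the logarithm is needed when $\gamma_1=O(p)$. The constants in our proofs are large, and we make no claim about performance at small run sizes. Finally, the proof uses two levels and unconstrained columns. Factors with more levels, and models whose columns include interactions, need further ideas.

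## APPENDIX: PROOF OF THEOREM 1

Call a random vector $Y$ *$\sigma^2$-subgaussian* if $\mathrm E\exp(v'Y)\leqslant\exp(\sigma^2\|v\|^2/2)$ for all $v$. For this purpose a matrix is regarded as a vector. A subscript $S$ restricts a matrix or vector to the rows in $S$.

Fix $\delta\in(0,1)$, to be chosen later, and consider the construction of column $j$. A set $S\subset B_{t+1}\cup\cdots\cup B_j$ is *$t$-full* if it omits at most $\delta R$ rows from each of these blocks. A staircase matrix $A$ with $j-1$ columns is *stable* if
$$\|A_S\theta\|^2\geqslant\frac R{32}\sum_i(i-t)_+\theta_i^2 \tag{6}$$
for all $\theta$, all $1-p\leqslant t\leqslant j$, and all $t$-full sets $S$.

Lemma 2 shows that stability of the earlier columns makes the next column subgaussian. Lemma 3 is then used to show that subgaussian columns preserve stability.

**Lemma 2.** Suppose that $\zeta=32(1+\log 2p)/R\leqslant(\delta/1536)^2$. Let $A$ be a stable staircase matrix with $j-1$ columns. Let $z$ have entries in $[-1/2,1/2]$ and vanish after row $n_j$, and suppose that $A'z$ has even integer entries. Run steps 2 and 3 from $z$, but *abort* if some block after that of the pivot has more than $\delta R$ entries equal to $\pm1$. Let $x$ be the final point. Then:

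(i) the direction $u$ exists at every move;

(ii) $x-z$ is $3$-subgaussian;

(iii) the walk aborts with probability at most $2p\exp(-\delta R/128)$.

*Proof.* **Existence and length of the direction.** Suppose that the pivot $r$ lies in $B_t$ and the walk has not aborted. The free rows in later blocks form a $t$-full set $S$. Columns $i\leqslant t$ vanish on $S$. By (6), for any $a\in[-1,1]^{j-1}$ with $a_i=0$ for $i\leqslant t$, there is a vector $w$ supported on $S$ such that
$$A'w=a,\qquad \|w\|^2\leqslant\frac{32}R\sum_{i>t}\frac1{i-t}\leqslant\zeta. \tag{7}$$

Let $e_r$ denote the $r$th unit vector. If $t\leqslant0$ or $t=j$, apply (7) to $a=A'e_r$. Then $e_r-w$ is a feasible direction. In this case set $k=\infty$.

If $1\leqslant t<j$, let $k$ be the number of other free rows in $B_t$. The sum $\sum_{i\leqslant n_t}a_{it}x_i$ is an even integer, and $n_t$ is even. If $k$ were zero, $x_r$ would be an odd integer, which is impossible. Hence $k\geqslant1$. Define
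$$d=e_r-\frac{a_{rt}}k\sum_i a_{it}e_i,$$
where the sum is over these $k$ rows. The entries of $A'd$ lie in $[-2,2]$ and vanish in columns up to $t$. By (7), subtracting a vector on $S$ of squared length at most $4\zeta$ makes $d$ feasible. Conversely, the constraint from column $t$ alone forces $\|u\|^2\geqslant1+1/k$. In all cases $u$ exists and
$$1+1/k\leqslant\|u\|^2\leqslant1+1/k+4\zeta\leqslant3. \tag{8}$$

**An orthogonal decomposition.** This step and the next adapt the analysis of Harshaw, Sävje, Spielman, and Zhang (2024). Keep a list of rows, initially $\{1,\ldots,n_j\}$. Before each move, delete one at a time the listed rows that are no longer free, and then delete the pivot if it is still listed.

Let $r_q$ be the row removed by the $q$th deletion. Let $\mathcal L_q$ be the space of vectors in the kernel of $A'$ that are supported on the list after that deletion. The orthogonal complement of $\mathcal L_q$ in $\mathcal L_{q-1}$ has dimension at most one. Let $g_q$ be a unit vector spanning it, or zero if it is trivial. The nonzero $g_q$ are orthonormal.

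A *phase* begins with the deletion of a pivot and includes the later deletions made while that row remains the pivot. For $q$ in a phase, let $u_q$ be the shortest kernel vector that equals one at the pivot and is otherwise supported on the list. The list contains all other free rows and no row before the pivot. So $u_q$ exists and satisfies (8), with $k$ now counting listed rows.

We have $u_q\perp\mathcal L_q$. At the first deletion of a phase, $u_q\in\mathcal L_{q-1}$. At later deletions, $u_q-u_{q-1}$ lies in $\mathcal L_{q-1}$ and is orthogonal to $\mathcal L_q$. Thus the directions in a phase are partial sums of a series $\sum_q\alpha_qg_q$, and (8) gives
$$\sum_{q\in\text{phase}}\alpha_q^2\leqslant3. \tag{9}$$

**An exponential inequality.** Fix a vector $v$. For each phase let $T=\sum_q|\alpha_qv'g_q|$, summed over its deletions so far. We claim that, at any stopping time of the walk,
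$$\mathrm E\exp\Big\{v'(x-z)-\frac12\sum_{\text{phases}}T^2\Big\}\leqslant1. \tag{10}$$

Let $\psi(y,f)=\log(\cosh f+y\sinh f)-yf$. This is the cumulant generating function of a sign with mean $y$, after centering. Hence $\psi\geqslant0$, $\psi(y,0)=0$, and $|\partial\psi/\partial f|\leqslant|f|$. Multiply the exponential in (10) by $\exp\{\psi(x_r,f)\}$, where $r$ is the pivot and $f=v'u$. The product changes in three ways.

* In a move, it is an affine function of $\tau$, so its conditional mean is unchanged.
* In a deletion, $T$ increases by the absolute change in $f$, and $|f|\leqslant T$. So $\psi$ increases by no more than $T^2/2$ does.
* At the end of a phase, we reset $f$ to zero, which does not increase $\psi$.

The product is therefore a supermartingale that starts at one. Since $\psi\geqslant0$, (10) follows. By (9) and the Cauchy–Schwarz inequality, $\sum T^2\leqslant3\sum_q(v'g_q)^2\leqslant3\|v\|^2$. This proves (ii).

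**Later blocks move little.** Fix a block $B$. Stop the walk when it ends, aborts, or has its pivot in or beyond $B$. Consider only the deletions made before then. We need two estimates.

First, for every row $i\in B$,
$$\sum_{q:\,r_q\notin B}(e_i'g_q)^2\leqslant\zeta. \tag{11}$$
Indeed, as long as $i$ is listed, (7) with $a=A'e_i$ gives a vector $w$ with $e_i-w\in\mathcal L_q$ and $\|w\|^2\leqslant\zeta$. The vectors $g_1,\ldots,g_q$ are orthogonal to $e_i-w$, so their squared $i$th entries sum to at most $\zeta$. The deletion of $i$ itself is excluded from (11), and all later $g_q$ vanish at $i$.

Second, in every phase,
$$\sum_{q\in\text{phase}:\,r_q\in B}\alpha_q^2\leqslant9\sqrt\zeta. \tag{12}$$
Here $\alpha_q^2$ is the increase in $\|u\|^2$, and deleting a row of $B$ does not change $k$. Let $k_0=\lceil\zeta^{-1/2}\rceil$. By (8), the total increase while $k\geqslant k_0$ is at most $1/k_0+4\zeta$. While $k$ keeps any fixed smaller value, the increase is at most $4\zeta$. The sum is at most $1/k_0+4\zeta k_0\leqslant9\sqrt\zeta$.

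Now let $v$ be supported on $B$, and split each $T$ according to whether $r_q\in B$. By (9), (12), and the Cauchy–Schwarz inequality, $\sum T^2\leqslant v_B'Vv_B$, where
$$V=6\sum_{q:\,r_q\notin B}(g_q)_B(g_q)_B'+18\sqrt\zeta\,I_R .$$
This random matrix does not depend on $v$. It satisfies $V\preceq7I_R$ and, by (11), $\mathrm{tr}(V)\leqslant24\sqrt\zeta R$.

Put $y=(x-z)_B$. Integrate (10) over $v_B\sim N(0,I_R)$, as in the method of mixtures (de la Peña, Klass, and Lai 2004). This gives
$$\mathrm E\big[\det(I_R+V)^{-1/2}\exp\{y'(I_R+V)^{-1}y/2\}\big]\leqslant1,$$
and hence $\mathrm E\exp(\|y\|^2/16)\leqslant\exp(12\sqrt\zeta R)$.

If $B$ causes the walk to abort, then $\|y\|^2\geqslant\delta R/4$. This event has probability at most
$$\exp(12\sqrt\zeta R-\delta R/64)\leqslant\exp(-\delta R/128).$$
Summing over the blocks proves (iii). $\square$

**Lemma 3.** Let $Y$ be a $\sigma^2$-subgaussian matrix whose rows are divided into blocks $1,\ldots,q$, each of size at most $\rho$. Suppose that its columns have distinct labels $d\in\{1,\ldots,q\}$, and that the column labeled $d$ vanishes outside the first $d$ blocks. Let $D$ be the diagonal matrix of labels, let $0<\delta\leqslant1$, and let $\ell\geqslant\log(2q)$. With probability at least $1-e^{-4\ell}$, every row set $O$ with at most $\delta\rho$ rows in each block satisfies
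$$\|Y_OD^{-1/2}\|^2\leqslant C_3\sigma^2\lambda,\qquad \lambda=\rho\delta\log(e/\delta)+\ell,$$
where $C_3$ is an absolute constant.

*Proof.* Using $1/4$-nets of the two unit spheres, a fixed $a\times b$ submatrix has squared norm above $8\sigma^2y$ with probability at most $9^{a+b}e^{-y}$. The intersection of $O$ with the first $k_1$ blocks has at most $(e/\delta)^{\delta\rho k_1}$ possible values. Take a union bound over these values and over $k_1,k_2\leqslant2q$. With probability at least $1-e^{-4\ell}$, the submatrix of $Y_O$ formed by the first $k_1$ blocks and the labels up to $k_2$ always has norm at most
$$C\sigma(k_2+\lambda k_1)^{1/2}. \tag{13}$$

Let $v$ be a unit vector supported on $O$. For integers $a,b\geqslant0$, let $v_a$ be its part on the blocks numbered in $(2^{a-1},2^a]$, and let $Y_b$ consist of the columns labeled in $(2^{b-1},2^b]$. Then $Y_b'v=\sum_{a\leqslant b}Y_b'v_a$. Apply (13) once to the sum of the terms with $\lambda2^a\leqslant2^b$, and separately to each remaining term. We obtain
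$$2^{-(b-1)/2}\|Y_b'v\|\leqslant C\sigma\Big\{1+\sqrt\lambda\sum_{a\leqslant b}2^{(a-b)/2}\|v_a\|\Big\}.$$
Square this and sum over the $O(\ell)$ values of $b$. Young's convolution inequality gives $\|D^{-1/2}Y'v\|^2\leqslant C\sigma^2(\ell+\lambda)$, which proves the lemma. $\square$

*Proof of Theorem 1.* Put $\ell=\log(pR)$. Choose $\delta$ so that $3C_3\delta\log(e/\delta)\leqslant1/16$. Then take $C_0$ large, so that in particular $\zeta$ satisfies the condition of Lemma 2 and $\ell\geqslant\log(4p)$.

For the analysis, we *attempt* column $j$ only if all earlier columns were completed, $A_{j-1}$ is stable, and $z_j$ has entries in $[-1/2,1/2]$. We also impose the abort rule of Lemma 2. These restrictions can only lower the probability of success.

If column $j$ is attempted, let $\xi_j=x-z_j$, where $x$ is the final point of its walk. Otherwise let $\xi_j=0$. Given the past, $\xi_j$ is $3$-subgaussian by Lemma 2. Hence $\Xi=(\xi_1,\ldots,\xi_p)$ is $3$-subgaussian. Its $j$th column vanishes after row $n_j$.

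**The starting points.** By (2), $F\succeq(pR/2)I_p$. Write $F=U'\Lambda U$, where $U$ is upper triangular with unit diagonal and $\Lambda$ is diagonal. Both matrices are nonrandom. The diagonal entries of $\Lambda$ are Schur complements and lie in $[pR/2,2pR]$. It follows that $\|U^{-1}\|\leqslant2$.

Let $b_j$ be the part of column $j$ of $U$ above the diagonal. Then $F_{j-1}^{-1}f_j=U_{j-1}^{-1}b_j$, where $U_{j-1}$ is the leading submatrix of $U$. By induction, whenever the first $j-1$ columns have been completed,
$$A_{j-1}=\Xi_{j-1}U_{j-1},\qquad z_j=\Xi_{j-1}b_j, \tag{14}$$
where $\Xi_{j-1}=(\xi_1,\ldots,\xi_{j-1})$. Moreover,
$$\|b_j\|^2\leqslant\frac2{pR}f_j'F_{j-1}^{-1}f_j\leqslant\frac{4\|f_j\|^2}{(pR)^2}\leqslant\frac1{100\ell}.$$
Each entry of $\Xi_{j-1}b_j$ therefore exceeds $1/2$ in absolute value with probability at most $2e^{-4\ell}$. Outside an event of probability $4p^2Re^{-4\ell}$, this happens for no entry and no $j$.

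**Three norm bounds.** Fix $t$ with $1-p\leqslant t<p$. Let $\Xi^{(t)}$ be the submatrix of $\Xi$ formed by the blocks after $B_t$ and the columns $i>t$. Label column $i$ by $i-t$, let $D$ be the diagonal matrix of labels, and put $W=\Xi^{(t)}D^{-1/2}$. Two applications of Lemma 3, with fractions $1$ and $\delta$, give
$$\|W\|^2\leqslant6C_3R,\qquad \|W_O\|^2\leqslant R/16+3C_3\ell, \tag{15}$$
for every $O$ with at most $\delta R$ rows in each block. The exceptional probability is at most $2e^{-4\ell}$.

Let $w_i$ be the columns of $W$. Define a strictly upper triangular matrix $Y$ by
$$y_{ij}=w_i'\xi_j^{(t)}\,I\big\{\|(w_k)_{k<j}\|^2\leqslant6C_3R\big\}\quad\text{for } i<j .$$
The indicator and the $w_i$ with $i<j$ are determined before column $j$ is built. Each column of $Y$ is thus conditionally $18C_3R$-subgaussian, and $Y$ is $18C_3R$-subgaussian. Apply Lemma 3 with $\rho=1$ and fraction $1$. Outside an event of probability $e^{-4\ell}$, we get $\|YD^{-1/2}\|\leqslant C\sqrt{R\ell}$.

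When (15) holds, $YD^{-1/2}$ is the strictly upper triangular part of $W'W$. Therefore
$$\|W'W-\mathrm{diag}(W'W)\|\leqslant C\sqrt{R\ell}. \tag{16}$$
With probability at least $1-6pe^{-4\ell}$, both (15) and (16) hold for every $t$.

**Stability.** Suppose that these bounds hold and that columns $1,\ldots,j-1$ have been completed. For $i<j$, the first $n_i$ entries of $\xi_i$ are at least $1/2$ in absolute value. Hence $\|w_i\|^2\geqslant R/4$ for $t<i<j$. If $S$ is $t$-full and $v$ is supported on these columns, (15) and (16) give
$$\|W_Sv\|^2\geqslant\big(R/4-C\sqrt{R\ell}-R/16-3C_3\ell\big)\|v\|^2\geqslant\frac R8\|v\|^2,$$
because $R\geqslant C_0\ell$.

For $\theta\in\mathbb R^{j-1}$, put $\phi=U_{j-1}\theta$. By (14),
$$\|(A_{j-1})_S\theta\|^2\geqslant\frac R8\sum_i(i-t)_+\phi_i^2 .$$
Since $U_{j-1}^{-1}$ is upper triangular with norm at most two, $\sum_{i>k}\theta_i^2\leqslant4\sum_{i>k}\phi_i^2$ for every integer $k$. Summing over $k\geqslant t$ yields
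$$\sum_i(i-t)_+\theta_i^2\leqslant4\sum_i(i-t)_+\phi_i^2 .$$
Thus (6) holds, and $A_{j-1}$ is stable.

**Conclusion.** Suppose that the bounds on the starting points hold, that (15) and (16) hold, and that no attempted walk aborts. By induction on $j$, every column is attempted and completed, and $A'A=F$. By Lemma 2(iii), the total exceptional probability is at most
$$(4p^2R+6p)e^{-4\ell}+2p^2e^{-\delta R/128},$$
which is below $1/4$ for large $C_0$. $\square$
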